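# Minibatch acceleration of the stochastic subgradient method for convex ReLU networks of bounded depth

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies empirical risk minimization in which a smooth, convex, nondecreasing loss is applied to ReLU or maxout networks that are convex in the optimization variable by construction. For every fixed depth, we prove that momentum and minibatching work as well under interpolation as they do for smooth models, up to logarithmic factors. With $T$ rounds of $b$ stochastic subgradient queries, made at possibly different points, our method attains expected error $\tilde{\mathcal O}(L^2R^2/T^2+L^2R^2/(bT))$. Here $L$ is the Lipschitz constant of the networks and $R$ is the initial distance to a solution. The bound is independent of the dimension and the width, and the method accesses the networks only through subgradients. We also obtain an accelerated linear rate under interpolation and quadratic growth, and a rate without interpolation. The sublinear rates are optimal up to logarithms among span methods. The power of the logarithm grows exponentially with the depth. Some restriction on depth is necessary: at depth $\log_2(T+1)$, no batch size accelerates a span method.

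## 1 INTRODUCTION

Fang, Fan & Friedlander (2021) asked why the kinks of ReLU models seem to cost so little in training. They considered convex objectives of the form $\frac1n\sum_i\ell(h_i(w))$, with $\ell$ smooth and each $h_i$ Lipschitz. They proved that under interpolation, stochastic subgradient descent (SSGD) has the same $\mathcal O(1/\epsilon)$ complexity as stochastic gradient descent on smooth problems. They then asked whether momentum can accelerate SSGD, and gave a lower bound showing that in general it cannot. They suggested smoothing as a possible way around this bound.

A large gap therefore remains. For smooth problems, momentum with batches of size $b$ reduces the number of rounds to $\mathcal O(\epsilon^{-1/2}+1/(b\epsilon))$. For general Lipschitz models in high dimension, span methods need $\Omega(1/\epsilon)$ rounds at every batch size. The hard instance, however, is a maximum of about $1/\epsilon$ affine functions. Built from pairwise maxima in the usual way, it becomes deeper as $\epsilon$ decreases.

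We show that this growth in depth is essential. For convex networks of any fixed depth, the gap is at most polylogarithmic, however wide the networks are; see Table 1.

| model | convex | $\mu$-strongly convex |
|---|---|---|
| smooth convex losses (Woodworth & Srebro, 2021) | $\mathcal O\big(\frac1{\sqrt\epsilon}+\frac1{b\epsilon}\big)$ | $\mathcal O\big(\frac1{\sqrt\mu}+\frac1{b\mu}\big)\log\frac1\epsilon$ |
| Lipschitz $h_i$ (Fang et al., 2021) | $\mathcal O\big(\frac1\epsilon\big)$ | $\mathcal O\big(\frac1\mu\big)\log\frac1\epsilon$ |
| convex networks of fixed depth (this paper) | $\tilde{\mathcal O}\big(\frac1{\sqrt\epsilon}+\frac1{b\epsilon}\big)$ | $\tilde{\mathcal O}\big(\frac1{\sqrt\mu}+\frac1{b\mu}\big)\log\frac1\epsilon$ |

Table 1: Number of rounds with $b$ queries per round under interpolation. The remaining problem constants are normalized to one.

Our contributions are the following.

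- A replacement for smoothness that holds for convex networks of bounded depth. Along a randomly perturbed path, the total effect of the kinks is bounded by convexity gaps along the chords of the path, plus a term that depends only on the total size of the perturbation (Proposition 4.2).

- A momentum method that collects those convexity gaps and attains the last row of Table 1 (Theorem 4.5 and Corollary 4.6). Without interpolation, it minimizes an average of nonnegative Lipschitz convex networks of fixed depth in $\tilde{\mathcal O}(1/\epsilon)$ rounds and $\tilde{\mathcal O}(1/\epsilon^2)$ queries, in every dimension (Corollary 4.7).

- A lower bound for span methods that matches Theorem 4.5 up to logarithms at each fixed depth, and becomes the bound of Fang et al. at logarithmic depth (Theorem 4.8).

## 2 RELATED WORK

### 2.1 ACCELERATION FOR NONSMOOTH OPTIMIZATION

For general Lipschitz convex functions in high dimension, $\Theta(1/\epsilon^2)$ subgradients are needed (Nemirovski & Yudin, 1983), and polynomially many parallel queries give essentially no improvement (Nemirovski, 1994; Bubeck et al., 2019). Smoothing gives $\mathcal O(1/\epsilon)$ rounds when the algorithm has stronger access. Examples are an explicit saddle-point representation (Nesterov, 2005), which covers nested sums and maxima (Hoda et al., 2010), and a proximal oracle (Woodworth et al., 2018).

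Randomized smoothing needs only subgradients, but its cost depends on the dimension $d$. It takes $\mathcal O(d^{1/4}/\epsilon)$ rounds in Duchi et al. (2012) and $\tilde{\mathcal O}(d^{1/3}/\epsilon^{2/3})$ rounds in Bubeck et al. (2019). The result closest to ours is due to Diakonikolas & Guzmán (2024), whose bound is governed by the mean width of the subgradients near a solution. It is nearly dimension-free for functions with polynomially many linear pieces. A wide network can have exponentially many pieces, and mean width of the largest possible order, so their bound can still be polynomial in $d$ for our class.

Several ingredients of our method are known:

- We query at an average of the iterates, with the last iterate used as a prediction, as in Wang & Abernethy (2018) and Cutkosky (2019).
- Our perturbation is related to the random-walk and dropout perturbations of Devroye et al. (2013) and van Erven et al. (2014).
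- Overshooting and then retracting is the idea of Lookahead (Zhang et al., 2019) and its nested version (Pushkin & Barba, 2021).

The new step is Proposition 4.2. Its difficulty begins at depth two, where the normal to a kink depends on the lower layers and can change at every iteration.

### 2.2 INTERPOLATION AND MINIBATCHING

Accelerated stochastic methods for smooth problems were developed by Lan (2012) and Cotter et al. (2011). For nonnegative, convex, $H$-smooth losses, Woodworth & Srebro (2021) established the optimal rate
$$\frac{HR^2}{T^2}+\frac{HR^2}{bT}+\sqrt{\frac{HR^2f^*}{bT}}.$$
Up to logarithms, our rate is this one with $H=L^2$, plus the term $LR\sqrt{f^*}/T$. The extra term vanishes under interpolation, and Theorem 4.8 shows that span methods cannot avoid it otherwise.

## 3 PROBLEM SETTING

We consider the problem
$$\underset{w\in\mathbb R^d}{\text{minimize}}\quad f(w):=\frac1n\sum_{i=1}^nf_i(w),\qquad f_i(w):=\ell(h_i(w)).\tag{3.1}$$
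We assume that a solution $w^*$ exists within distance $R$ of the initial point $w^{(1)}$, and write $f^*=f(w^*)$. Interpolation means that $f^*=0$. The norm $\|\cdot\|$ is Euclidean, and $x_+=\max\{x,0\}$.

The loss $\ell:\mathbb R\to\mathbb R$ is convex, nondecreasing and 1-smooth, with $\inf\ell=0$. This includes the logistic and squared hinge losses, and the squared loss when $h_i\ge0$. These assumptions imply
$$\ell'(x)^2\le2\ell(x),\qquad \ell(x)=\int_{\mathbb R}(x-\tau)_+\,\ell''(\tau)\,d\tau.\tag{3.2}$$

**Convex networks.** Let $\mathcal N_0$ be the set of affine functions. Let $\mathcal N_k$ be the set of finite sums
$$\sum_j\max\{u_j,u_j'\},\qquad u_j,u_j'\in\mathcal N_{k-1}.$$
The number of terms is unrestricted. We assume that each $h_i$ belongs to $\mathcal N_k$ and is $L$-Lipschitz on $\mathbb R^d$. No bound on the individual weights is assumed.

The class $\mathcal N_k$ contains all input-convex ReLU networks with $k$ hidden layers (Amos et al., 2017). Other examples are the multiclass hinge loss with $q$ classes, which has depth $\lceil\log_2q\rceil$, and the optimal value of a finite Markov decision process as a function of its rewards. With horizon $H$ and $q$ actions, the latter has depth $H\lceil\log_2q\rceil$.

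**Oracle.** A query $(i,w)$ returns $g_i(w)$, a fixed Borel selection from $\partial f_i(w)=\ell'(h_i(w))\,\partial h_i(w)$. In each round the algorithm makes $b$ queries, possibly at different points, before it sees their answers. It knows $L$ and an upper bound $k$ on the depth.

**The method.** Fix an integer $\nu\ge1$, and put $N=2^\nu$ and $m=\nu+2$. The dyadic intervals of level $j$ partition $[N]=\{1,\dots,N\}$ into consecutive blocks of length $2^j$. Let $j(r,t)$ be the lowest level at which $r$ and $t$ lie in the same interval. Given multipliers $\rho=(\rho_0,\dots,\rho_{\nu-1})$, put
$$\Lambda_j=\rho_j\rho_{j+1}\cdots\rho_{\nu-1},\qquad\Lambda_\nu=1.$$
Each stage of Algorithm 1 has an anchor $w$, iterates $z_t$, and steps $v_t=z_t-z_{t-1}$. Its query points are
$$y_t(\rho,\eta)=\frac{Nw+\sum_{r<t}\Lambda_{j(r,t)}(z_r+\eta_rv_r)+\Lambda_0z_{t-1}}{N+\sum_{r<t}\Lambda_{j(r,t)}+\Lambda_0},\tag{3.3}$$
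where the sums start at $r=1$. With $\rho\equiv1$ and $\eta=0$, this is an ordinary momentum iterate. The noise $\eta$ perturbs it along past steps, and the multipliers occasionally exaggerate its recent motion.

---

**Algorithm 1** Accelerated minibatch SSGD. The parameters are $\nu$, $b$, a learning rate $\gamma$, and $p\in(0,1/m)$. Put $\bar\Lambda=\big(\frac{1-p}{1-mp}\big)^\nu$.

---

1: **Initialize:** $w=w^{(1)}$
2: **for** stage $=1,\dots,5\nu$ **do**
3:  $z_0=w^{(1)}$
4:  **for** $t=1,\dots,N$ **do**
5:   draw $b$ independent triples $(i,\rho,\eta)$ with independent entries: $i$ uniform in $[n]$, $\eta_r\sim N(0,1)$, and $\Pr(\rho_j=m^l)=(1-mp)(mp)^l$ for $l=0,1,\dots$
6:   let $G_t$ be the average of $(\bar\Lambda/\Lambda_0)\,g_i(y_t(\rho,\eta))$ over the triples
7:   $v_t=-\gamma G_t$ and $z_t=z_{t-1}+v_t$
8:  **end for**
9:  $w\leftarrow\frac12w+\frac1{2N}\sum_{t=1}^Nz_t$
10: **end for**
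11: **return** $w$

---

**Homogeneous coordinates.** For $\alpha>0$, write $\hat f(\alpha,x)=\alpha f(x/\alpha)$, which is convex. Define $\hat f_i$ and $\hat h_i$ in the same way. Multiplying every bias by $\alpha$ extends $\hat h_i$ to a network of depth $k$ on $\mathbb R^{1+d}$ that is built from linear functions. We call such a network *homogeneous*; it is a sublinear function. Letting $\alpha\downarrow0$ shows that $\hat h_i(0,x)\le L\|x\|$.

## 4 MAIN RESULTS

### 4.1 BOUNDS ON THE KINKS OF A CONVEX NETWORK

The points (3.3) are organized by a tree of time intervals. We need only the following features of that tree.

A *perturbed tree* is a rooted tree with at most $m\ge3$ generations, in which each node has at most two children. Every node $V$ carries a nonempty finite interval of integers $I_V$, contained in that of its parent $V^-$. Intervals in the same generation are disjoint. We denote the root by $O$. Every node also carries a random point
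$$Z_V=P_V+\sum_{r\in I_O,\ r<\min I_V}\lambda_{V,r}\,\eta_r\,v_r$$
of a Euclidean space. The vectors $P_V,v_r$ and the numbers $\lambda_{V,r}\ge1$ are deterministic, and the $\eta_r$ are independent standard Gaussians. Let $\mathcal F_V=\sigma(\eta_r:r<\min I_V)$.

Write $U\preceq V$ if $U$ is $V$ or an ancestor of $V$. For a function $\beta$ on the nodes, $\beta[U,V]$ is its sum over the path from $U$ to $V$, and $\beta(U,V]$ is the same sum without $U$. For an interval $I$, put
$$\mathcal B_I=\Big\{\sum_{r\in I}c_rv_r:\sum_rc_r^2\le1\Big\},\qquad\|g\|_I=\max_{x\in\mathcal B_I}\langle g,x\rangle=\Big(\sum_{r\in I}\langle g,v_r\rangle^2\Big)^{1/2}.$$

For a convex function $u$, we compare two nonnegative quantities:
$$\begin{aligned}
J_u^\Gamma(V)&=\max_{x\in\mathcal B_{I_V}}\big[u(Z_V+\Gamma x)+u(Z_V-\Gamma x)-2u(Z_V)\big],\\
\kappa_u(V)&=\big(1-\tfrac1m\big)u(Z_{V^-})+\tfrac1m\,u(Z_V^+)-u(Z_V),
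\end{aligned}$$
where $Z_V^+=Z_{V^-}+m(Z_V-Z_{V^-})$ and $\kappa_u(O)=0$. The first measures the kinks that the upcoming steps may meet. The second is the gain from overshooting to $Z_V^+$ and retracting to $Z_V$. The quantity $J$ is subadditive in $u$, and $\kappa$ is linear in $u$. By convexity,
$$J_u^\Gamma\le(\Gamma/\Gamma')\,J_u^{\Gamma'}\qquad\text{for }0\le\Gamma\le\Gamma',\ \Gamma'>0.\tag{4.1}$$

The following lemma says that subgradients change little along a path on which $\kappa$ is small. It also says that an input of a maximum cannot hide much curvature if it is nearly active at the end of the path.

---

**Lemma 4.1** (Chain inequalities). *Let $u$ be a finite convex function, and let $U\preceq V$.*

*(a) If $g_U\in\partial u(Z_U)$ and $g_V\in\partial u(Z_V)$, then*
$$\Gamma\|g_V-g_U\|_{I_U}\le J_u^\Gamma(U)+3\kappa_u(U,V].$$

*(b) If $F\ge u$ is finite and convex, and $e=F-u$, then*
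$$e(Z_U)\le3\kappa_F(U,V]+3e(Z_V),\qquad\kappa_u(U)\le3\kappa_F[U,V]+3e(Z_V).$$

---

*Proof.* Put $q=1-1/m$, and let $U=X_0,\dots,X_l=V$ be the path. Since $l\le m-1$, we have $q^{-l}\le3$.

(a) Fix $x\in\Gamma\mathcal B_{I_U}$, and put $\delta_j=q^{-j}[u(Z_{X_j}+q^jx)-u(Z_{X_j})]$. Convexity and the identity
$$Z_{X_j}+q^jx=q\,(Z_{X_{j-1}}+q^{j-1}x)+\tfrac1mZ_{X_j}^+$$
give $\delta_j\le\delta_{j-1}+q^{-j}\kappa_u(X_j)$. The subgradient inequality gives $\langle g_V,x\rangle\le\delta_l$ and $\delta_0\le\langle g_U,x\rangle+J^\Gamma_u(U)$. Combine these bounds and maximize over $x$.

(b) Substitute $F=u+e$ in the definition of $\kappa_F(X)$, and drop the nonnegative term $e(Z_X^+)/m$. For $X\neq O$, this gives
$$\kappa_u(X)+q\,e(Z_{X^-})\le\kappa_F(X)+e(Z_X).$$
Iterating along the path proves the first bound. The second follows from $\kappa_u(U)\le\kappa_F(U)+e(Z_U)$. $\square$

For a homogeneous network $u$, put
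$$\omega(u)=\mathbb E\,u\Big(\sum_{r\in I_O}\eta_rv_r\Big)\ge0.$$

---

**Proposition 4.2** (Kink inequality). *There are integers $1\le a_k\le2^{\mathcal O(k)}$ such that, for every perturbed tree, every homogeneous $u\in\mathcal N_k$ and every $\Gamma\ge m$,*
$$\mathbb E\sum_VJ_u^\Gamma(V)\le\mathbb E\sum_V\kappa_u(V)+\Gamma^{a_k}\omega(u).\tag{4.2}$$

---

The proof is in Appendix A. The important feature is that the coefficient of $\kappa_u$ does not grow with $\Gamma$. By (4.1), a small fraction of the convexity gains therefore pays for the kinks, up to a multiple of $\omega(u)$.

We now pass to the objective (3.1). From here until the appendix, $a=a_{k+1}$.

---

**Proposition 4.3** (Composite objectives). *Consider a perturbed tree in $\mathbb R^{1+d}$ with root point $N(1,w)$ and perturbation vectors $(0,v_r)$. Assume that all $Z_V$ and $Z_V^+$ have positive first coordinate. Put $\sigma^2=\sum_r\|v_r\|^2$ and $\mathcal K=\sum_V\kappa_{\hat f}(V)$. Then, for $\Gamma\ge m$,*
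$$\mathbb E\sum_VJ^\Gamma_{\hat f}(V)\le2\,\mathbb E\mathcal K+\Gamma^aL\sigma\sqrt{2f(w)}+\frac{6m\Gamma^{2a}L^2\sigma^2}N.\tag{4.3}$$
*Moreover, if $Z_V$ is a positive multiple of $(1,y)$ for some node $V$, then*
$$\frac1n\sum_{i=1}^n\|g_i(y)\|^2\le4L^2f(w)+\frac{12L^2}N\mathcal K.\tag{4.4}$$

---

*Proof.* Fix $i$ and $\tau$, and put $u(\alpha,x)=\hat h_i(\alpha,x)-\tau\alpha$, $F=u_+$ and $e=F-u$. Then $F\in\mathcal N_{k+1}$ is homogeneous, and $\omega(F)\le L\sigma$. With $\zeta=\Gamma^aL\sigma$, we claim that
$$\mathbb E\sum_VJ_F^\Gamma(V)\le2\,\mathbb E\sum_V\kappa_F(V)+\zeta\,\mathbf 1\{e(Z_O)\le6m\zeta\}.\tag{4.5}$$
By Proposition 4.2, we may assume that $e(Z_O)>6m\zeta$. Mark a node $U$ if $\kappa_F(U)\ge\zeta$ and no proper ancestor of $U$ has this property.

Suppose that the path from $O$ to $V$ has no marked node. Lemma 4.1(b) gives $e(Z_V)>m\zeta\ge\Gamma L\sigma$. By sublinearity, $u$ is then negative on $Z_V+\Gamma\mathcal B_{I_V}$, so $J_F^\Gamma(V)=0$.

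The event that $U$ is marked belongs to $\mathcal F_U$. Conditionally on $\mathcal F_U$, the subtree rooted at $U$ is a perturbed tree, and we apply Proposition 4.2 to it. For marked $U$, the last term of (4.2) is at most $\zeta\le\kappa_F(U)$. The marked subtrees are disjoint, so (4.5) follows.

Multiply (4.5) by $\ell''(\tau)$ and integrate, using (3.2). Since $e(Z_O)=N(\tau-h_i(w))_+$, the last term becomes
$$\zeta\,\ell'\big(h_i(w)+6m\zeta/N\big)\le\zeta\sqrt{2f_i(w)}+6m\zeta^2/N.$$
Averaging over $i$ proves (4.3).

For (4.4), let $h_i(w)\le\tau\le h_i(y)$. Then $e(Z_V)=0$, and Lemma 4.1(b) gives
$$N\big(\ell'(\tau)-\ell'(h_i(w))\big)\le N(\tau-h_i(w))\le3\sum_U\kappa_F(U).$$
Integrating against $\ell''(\tau)$ yields
$$\frac N2\big(\ell'(h_i(y))-\ell'(h_i(w))\big)_+^2\le3\sum_U\kappa_{\hat f_i}(U).$$
Hence $\ell'(h_i(y))^2\le4f_i(w)+\frac{12}N\sum_U\kappa_{\hat f_i}(U)$. Finally, use $\|g_i(y)\|\le L\,\ell'(h_i(y))$ and average over $i$. $\square$

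### 4.2 CONVERGENCE RATE OF THE ACCELERATED METHOD

We set $p=m^{-2a-1}$ and first analyze one stage.

---

**Lemma 4.4** (Progress in one stage). *There is a number $1\le P\le m^{\mathcal O(a^2)}$, depending only on $m$ and $k$, with the following property. Put $\Xi=P(1/N+1/b)$, and assume that $\gamma L^2\Xi\le1/2$. Then a stage with anchor $w$ produces an anchor $w^+$ that satisfies*
$$\mathbb E[f(w^+)-f^*]\le\frac34\big(f(w)-f^*\big)+\frac{R^2}{4\gamma N}+\frac12\gamma L^2\Xi f^*.\tag{4.6}$$

---

*Proof.* Let $(\rho,\eta)$ be an auxiliary sample, independent of the run. Its entries are independent, with $\eta_r\sim N(0,1)$ and $\Pr(\rho_j=m^l)=(1-p)p^l$. For every $\psi\ge0$, this law satisfies
$$\mathbb E\,\psi(\rho_j)\ge p\,\mathbb E\,\psi(m\rho_j),\qquad\bar\Lambda=\mathbb E\Lambda_0\le\mathbb E\Lambda_0^{2a}\le(1-1/m)^{-\nu}\le3.\tag{4.7}$$
Its density with respect to the sampling law of Algorithm 1 is $\bar\Lambda/\Lambda_0$. Write $g=\frac1n\sum_ig_i$ and $y_t=y_t(\rho,\eta)$. The mean of $G_t$, given the earlier rounds, is then $\bar G_t=\mathbb E_{\rho,\eta}\,g(y_t)$.

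All expectations below are finite. Indeed, each $g_i$ has linear growth, so the iterates have moments of every order, and no moment of $\Lambda_0$ beyond (4.7) is used.

*Step 1: an identity.* Put
$$\Delta_r=(1,z_r+\eta_rv_r),\qquad S_t=N(1,w)+\sum_{r<t}\Lambda_{j(r,t)}\Delta_r,\qquad Y_t=S_t+\Lambda_0(1,z_{t-1}).$$
Thus $Y_t$ is a positive multiple of $(1,y_t)$. For a dyadic interval $I$, put $\Delta_I=\sum_{r\in I}\Delta_r$ and
$$\phi_I(\lambda)=\frac{\hat f(S_{\min I}+\lambda\Delta_I)-\hat f(S_{\min I})}\lambda.$$
This is nondecreasing in $\lambda>0$. If $I$ has level $j<\nu$, it follows that
$$E_I:=\phi_I(\Lambda_j)-\phi_I(\Lambda_{j+1})\ge0.$$
If an interval of level $j$ has halves $I'$ and $I''$, then $S_{\min I''}=S_{\min I'}+\Lambda_j\Delta_{I'}$. Therefore $\phi_{I'\cup I''}(\Lambda_j)=\phi_{I'}(\Lambda_j)+\phi_{I''}(\Lambda_j)$. Summing over the levels gives
$$\phi_{[N]}(1)=\sum_t\phi_{\{t\}}(\Lambda_0)-\sum_{I\ne[N]}E_I.\tag{4.8}$$

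The vector $\hat g_t=(f(y_t)-\langle g(y_t),y_t\rangle,\ g(y_t))$ is a subgradient of $\hat f$ at $Y_t$. Define the nonnegative linearization errors
$$\begin{aligned}
D_t&=\hat f(S_t)-\hat f(Y_t)-\langle\hat g_t,S_t-Y_t\rangle,\\
B_t&=\hat f(S_t+\Lambda_0\Delta_t)-\hat f(Y_t)-\langle\hat g_t,S_t+\Lambda_0\Delta_t-Y_t\rangle.
\end{aligned}$$
Then $\phi_{\{t\}}(\Lambda_0)=\langle\hat g_t,\Delta_t\rangle+(B_t-D_t)/\Lambda_0$. By convexity,
$$\langle\hat g_t,\Delta_t\rangle\le f^*+\langle g(y_t),z_t-w^*\rangle+\eta_t\langle g(y_t),v_t\rangle,$$
and the last term has mean zero. Jensen's inequality gives $\mathbb E_\eta\phi_{[N]}(1)\ge2Nf(w^+)-Nf(w)$. Hence (4.8) implies
$$N\,\mathbb E[2f(w^+)-f(w)-f^*]\le\mathbb E\sum_t\langle\bar G_t,z_t-w^*\rangle+\mathbb E\mathcal R,\tag{4.9}$$
where $\mathcal R=\sum_t(B_t-D_t)/\Lambda_0-\sum_IE_I$.

*Step 2: the remainder.* Form the binary tree of dyadic intervals, and give the node $I$ the point $S_{\min I}$. Below each singleton $\{t\}$, attach one leaf with interval $\{t\}$ and point $Y_t$. This tree has $m$ generations. Conditionally on the run and on $\rho$, it satisfies the assumptions of Proposition 4.3. We use the notation $\sigma$ and $\mathcal K$ of that proposition.

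We compare $\kappa_{\hat f}(V)$ with the negative terms of $\mathcal R$. There are three cases.

- If $V$ is the root or a left half, then $\kappa_{\hat f}(V)=0$.

- If $V$ is a right half whose left sibling $I$ has level $j$, then
$$\kappa_{\hat f}(V)=\Lambda_{j+1}\big[\phi_I(m\Lambda_{j+1})-\phi_I(\Lambda_{j+1})\big].$$
Neither $\phi_I$ nor $\Lambda_{j+1}$ depends on $\rho_j$. Since $\Pr(\rho_j\ge m)=p$, we obtain $\mathbb EE_I\ge p\,\mathbb E[\kappa_{\hat f}(V)/\Lambda_0]$.

- If $V$ is the leaf for $t$, then replacing $\rho_0$ by $m\rho_0$ leaves $S_t$ unchanged and moves $Y_t$ to $Z_V^+$. The subgradient inequality at $Z_V^+$ shows that $\kappa_{\hat f}(V)$ is at most the value of $D_t$ after this replacement. By (4.7), $\mathbb E[D_t/\Lambda_0]\ge(p/m)\,\mathbb E[\kappa_{\hat f}(V)/\Lambda_0]$.

Together, these cases give
$$\mathbb E\mathcal R\le\mathbb E\Big[\frac1{\Lambda_0}\Big(\sum_tB_t-\frac pm\mathcal K\Big)\Big].$$

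Next, $S_t+\Lambda_0\Delta_t-Y_t=\Lambda_0(1+\eta_t)(0,v_t)$. Thus $B_t$ is at most $J_{\hat f}^{\Lambda_0|1+\eta_t|}$ at the leaf for $t$. The variable $\eta_t$ is independent of $(Y_t,v_t,\rho)$. In expectation, we may therefore replace it by one further independent standard Gaussian $\eta'$, the same for all $t$. Put
$$\Gamma=\frac{4m}p\Lambda_0(1+|\eta'|).$$
By (4.1), $J_{\hat f}^{\Lambda_0|1+\eta'|}\le\frac p{4m}J_{\hat f}^\Gamma$. Apply (4.3) conditionally on the run, $\rho$ and $\eta'$ to obtain
$$\mathbb E\mathcal R\le\Pi\,\mathbb E\Big[L\sigma\sqrt{f(w)}+\frac{L^2\sigma^2}N\Big]-\frac p{2m}\mathbb E\frac{\mathcal K}{\Lambda_0},\qquad\Pi:=6m\,\mathbb E\Gamma^{2a}.\tag{4.10}$$
By (4.7), $\Pi\le m^{\mathcal O(a^2)}$.

*Step 3: the stochastic error.* Since $v_t=-\gamma G_t$,
$$2\gamma\langle G_t,z_t-w^*\rangle=\|z_{t-1}-w^*\|^2-\|z_t-w^*\|^2-\|v_t\|^2.$$
Also, $\mathbb E\langle\bar G_t-G_t,z_t-w^*\rangle=\gamma\,\mathbb E\|G_t-\bar G_t\|^2$. Independence within the batch and (4.4) give
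$$\mathbb E\|G_t-\bar G_t\|^2\le\frac1b\,\mathbb E\Big[\frac{\bar\Lambda}{n\Lambda_0}\sum_i\|g_i(y_t)\|^2\Big]\le\frac{12L^2}bf(w)+\frac{36L^2}{bN}\mathbb E\frac{\mathcal K}{\Lambda_0}.$$
Consequently,
$$\mathbb E\sum_t\langle\bar G_t,z_t-w^*\rangle\le\frac{R^2-\mathbb E\sigma^2}{2\gamma}+\frac{12\gamma L^2N}bf(w)+\frac{36\gamma L^2}b\mathbb E\frac{\mathcal K}{\Lambda_0}.\tag{4.11}$$

Take $P=2\Pi^2+36m/p$. The assumption on $\gamma$ then implies
$$\frac{36\gamma L^2}b\le\frac p{2m},\qquad\frac{\Pi L^2}N\le\frac1{4\gamma}.$$
We also have $\Pi L\sigma\sqrt{f(w)}\le\sigma^2/(4\gamma)+\gamma\Pi^2L^2f(w)$. When we add (4.10) and (4.11), the terms in $\sigma^2$ and $\mathcal K$ can therefore be dropped. By (4.9),
$$\mathbb E[2f(w^+)-f(w)-f^*]\le\frac{R^2}{2\gamma N}+\gamma L^2\Xi f(w).$$
Write $f(w)=(f(w)-f^*)+f^*$ and use $\gamma L^2\Xi\le1/2$ to obtain (4.6). $\square$

---

**Theorem 4.5** (Accelerated convergence rate). *Under the assumptions of Section 3, let $T\ge10$, $b\ge1$ and $\bar f\ge f^*$. Run Algorithm 1 with the largest $\nu$ such that $5\nu2^\nu\le T$, with $p=m^{-2a-1}$, and with*
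$$\gamma=\min\Big\{\frac1{2L^2\Xi},\ \frac R{L\sqrt{N\Xi\bar f}}\Big\},$$
*where the second entry is omitted if $\bar f=0$. The method uses at most $T$ rounds of $b$ queries, and its output $w$ satisfies*
$$\mathbb E[f(w)-f^*]\le(\log_2T)^{C_k}\Big(\delta^2+\delta\sqrt{\bar f}\Big),\qquad\delta:=\frac{LR}T+\frac{LR}{\sqrt{bT}},\tag{4.12}$$
*where $C_k=2^{\mathcal O(k)}$ depends only on the depth. In particular, under interpolation the choice $\bar f=0$ gives*
$$\mathbb Ef(w)\le2(\log_2T)^{C_k}\Big(\frac{L^2R^2}{T^2}+\frac{L^2R^2}{bT}\Big).$$

---

*Proof.* Smoothness of $\ell$, Lipschitz continuity of $h_i$, and (3.2) give
$$f(w^{(1)})-f^*\le LR\sqrt{2f^*}+L^2R^2/2.$$
Iterate (4.6) over the $5\nu$ stages, and note that $(3/4)^{5\nu}\le N^{-2}$. This yields
$$\mathbb E[f(w)-f^*]\le\frac{LR\sqrt{2f^*}+L^2R^2/2}{N^2}+\frac{R^2}{\gamma N}+2\gamma L^2\Xi f^*.$$
For our choice of $\gamma$, the last two terms sum to at most
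$$\frac{2L^2R^2\Xi}N+3LR\sqrt{\frac{\Xi\bar f}N}.$$
The result follows from $N\ge T/(10m)$, $m\le\log_2T$ and $P\le m^{\mathcal O(a^2)}$. $\square$

Under interpolation, the parameters do not depend on $R$, so the method can be restarted. In the next two results, $\tilde{\mathcal O}$ hides constants and logarithmic factors that depend on $k$.

---

**Corollary 4.6** (Linear convergence). *Under the assumptions of Section 3, suppose that $f^*=0$ and that $f(w)\ge\frac\mu2\operatorname{dist}(w,\arg\min f)^2$ for all $w$. Then restarting Algorithm 1 gives $\mathbb Ef(w)\le\epsilon$ in*
$$\tilde{\mathcal O}\Big(\frac L{\sqrt\mu}+\frac{L^2}{b\mu}\Big)\Big\lceil\log_2\frac{f(w^{(1)})}\epsilon\Big\rceil$$
*rounds, for $0<\epsilon<f(w^{(1)})$. The hidden logarithms involve only $L^2/\mu$.*

---

*Proof.* Choose the least $T\ge10$ such that $2(\log_2T)^{C_k}L^2(1/T^2+1/(bT))\le\mu/4$. Apply Theorem 4.5 with $w^*$ the solution nearest to the current starting point. Each run then halves the expected objective value. $\square$

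---

**Corollary 4.7** (Nonsmooth losses). *Let each $h_i\in\mathcal N_k$ be nonnegative and $L$-Lipschitz. Suppose that $h=\frac1n\sum_ih_i$ has a minimizer within distance $R$ of $w^{(1)}$. For $0<\epsilon\le LR$, one can attain $\mathbb Eh(w)-\min h\le\epsilon$ in $\tilde{\mathcal O}(LR/\epsilon)$ rounds, using $\tilde{\mathcal O}(L^2R^2/\epsilon^2)$ subgradients of the functions $h_i$.*

---

*Proof.* Take $b=T$ and $c\ge\max\{2\min h,\delta\}$. Let $\ell$ be the loss with $\ell'(x)=\min\{x_+,c\}$, and apply it to the networks $h_i+c$. The objective becomes $f=ch+c^2/2$, so $f^*\le c^2$. Theorem 4.5 with $\bar f=c^2$ gives
$$\mathbb Eh(w)-\min h\le2(\log_2T)^{C_k}\delta,\qquad\delta=2LR/T.$$
For all large $c$, the product $c\gamma$ is independent of $c$, and hence so are the iterates. The value $\min h$ need not be known. $\square$

### 4.3 LOWER BOUNDS

We use the minibatch version of the model of Fang et al. (2021). A *span method* chooses its query points in $w^{(1)}$ plus the span of the answers from earlier rounds. Its output lies in $w^{(1)}$ plus the span of all answers. It may be randomized, and it may choose the indices $i$ freely. Algorithm 1 is a span method.

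---

**Theorem 4.8** (Lower bound at depth $k$). *Let $k,T,b\ge1$, $L,R>0$ and $\bar f\ge0$, and put*
$$\delta_k=\frac{LR\sqrt{\min\{2^k-1,T\}}}T+\frac{LR}{\sqrt{bT}}.$$
*There are a problem and an oracle satisfying the assumptions of Section 3, with $d\le2bT$ and $f^*=\bar f$, such that every span method with $T$ rounds of $b$ queries has*
$$f(w)-f^*\ge\frac1{128}\Big(\delta_k^2+\delta_k\sqrt{\bar f}\Big).$$

---

*Proof.* Take $w^{(1)}=0$, $\ell(x)=\frac12x_+^2$, $c=\sqrt{2\bar f}$ and $s=R/\sqrt d$. In both constructions below, $w^*=(s,\dots,s)$ and $f^*=\bar f$.

First take $n=d=2bT$ and $h_i(w)=c+L(s-w_i)_+$. Each answer is a multiple of a coordinate vector, so at least half of the coordinates of the output are zero. Hence
$$f(w)-f^*\ge\tfrac12\big(cLs+\tfrac12L^2s^2\big),\qquad Ls=\frac{LR}{\sqrt{2bT}}.$$

For the second construction, take $n=1$, $B=\min\{2^k-1,T\}$, $M=\lceil(T+1)/B\rceil$ and $d=MB$. Then $T<d\le2T$. With the convention $w_0=s$, put
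$$h(w)=c+\frac L{2\sqrt M}\sum_{j=0}^{M-1}\max\{0,\ w_{jB}-w_{jB+1},\ \dots,\ w_{jB}-w_{jB+B}\}.$$
Each maximum has at most $2^k$ entries, so $h\in\mathcal N_k$. Every gradient of the sum is a difference of two $0$–$1$ vectors with at most $M$ nonzero entries each, so $h$ is $L$-Lipschitz.

Let the oracle use the first maximizing entry of each maximum. If a query is supported on the first $t$ coordinates, its answer is then supported on the first $t+1$. The output therefore has $w_d=0$. Keeping only the last entry of each maximum and telescoping, we obtain
$$h(w)-c\ge\frac{Ls}{2\sqrt M}\ge\frac{LR\sqrt B}{4T}=:x.$$
Thus $f(w)-f^*\ge cx+x^2/2$. To finish, choose the construction that corresponds to the larger summand of $\delta_k$. $\square$

For fixed $k$, this matches Theorem 4.5 up to logarithmic factors. For $k\ge\log_2(T+1)$ and $\bar f=0$, it gives $\Omega(L^2R^2/T)$ at every batch size, which is the order of the lower bound of Fang et al.

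## 5 CONCLUSION AND DISCUSSION

For convex networks of fixed depth, the similarity between smooth and nonsmooth training under interpolation extends to momentum and minibatching. Up to logarithms, subgradients suffice to attain the optimal smooth rate at every batch size, width and dimension.

The result has several limitations. The networks must be convex by construction, so it does not cover training all the weights of a general network. Algorithm 1 stores the steps of a stage, and its constants are too large for the analysis to predict practical performance. Our upper bound loses a factor $(\log T)^{2^{\mathcal O(k)}}$, whereas the lower bound requires only a factor of order $2^k$ under interpolation. Finally, the acceleration is in the number of rounds. We have not determined the total query complexity of deep networks when every query returns an exact subgradient of $f$.

## APPENDIX

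## A THE PROOF OF PROPOSITION 4.2

A *budget* is a family of integrable random variables $\beta(V)\ge0$ such that $\beta(V)$ is $\mathcal F_V$-measurable. Define its mass and its *excess* by
$$|\beta|=\mathbb E\sum_V\beta(V),\qquad\operatorname{ex}_u(\beta,V)=\sum_{U\preceq V}\big(\kappa_u(U)-\beta[U,V]\big)_+.$$
This definition allows curvature at $U$ to be paid for by descendants of $U$. We need that freedom because an inactive input of a maximum may become visible only later. For $U\preceq V$, the definition gives
$$\kappa_u[U,V]\le m\beta[U,V]+\operatorname{ex}_u(\beta,V),\qquad\operatorname{ex}_u(\beta,U)\le\operatorname{ex}_u(\beta,V)+m\beta(U,V].\tag{A.1}$$

We prove the following statement by induction on $k$.

**Claim.** *For every homogeneous $u\in\mathcal N_k$, every $\Gamma\ge m$ and every budget $\beta$, there is a budget $c$ such that*
$$J_u^\Gamma(V)\le c(V)+\operatorname{ex}_u(\beta,V)\ \text{ for all }V,\qquad|c|\le|\beta|+\Gamma^{a_k}\omega(u).\tag{A.2}$$

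The proposition follows by taking $\beta=\kappa_u$, whose excess is zero. For $k=0$, take $c=0$ and $a_0=1$.

Assume the claim for $k-1$. We write $x\lesssim y$ if $x\le m^Cy$ for an absolute constant $C$. Put $\Gamma'=m^{C_*}\Gamma^2$, where $C_*$ is a large absolute integer. It suffices to find a budget $c$ with
$$J_u^\Gamma(V)\le c(V)+4\operatorname{ex}_u(\beta,V),\qquad|c|\lesssim|\beta|+(\Gamma')^{a_{k-1}}\omega(u).\tag{A.3}$$
Indeed, apply (A.3) with $m^C\Gamma$ in place of $\Gamma$, divide by $m^C$, and use (4.1). For a large enough absolute $C$, this gives (A.2). Since $\Gamma\ge m$, the exponent $a_k$ is at most an absolute constant times $a_{k-1}$.

**Step 1: reduction to one maximum.** Let $u=\sum_jF_j$, and put
$$\beta_j(V)=\beta(V)\sum_{U\preceq V}\frac{\kappa_{F_j}(U)}{\kappa_u(U)},\qquad0/0:=0.$$
These are budgets, and $\sum_j\beta_j\le m\beta$. Moreover, $\beta_j[U,V]\ge\beta[U,V]\,\kappa_{F_j}(U)/\kappa_u(U)$, so
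$$\sum_j\operatorname{ex}_{F_j}(\beta_j,V)\le\operatorname{ex}_u(\beta,V).$$
Since $J$ is subadditive and $\omega$ is additive, it suffices to prove (A.3) for
$$u=\max\{u_1,u_2\},\qquad u_1,u_2\in\mathcal N_{k-1}.$$

Fix Borel selections $g_V^i\in\partial u_i(Z_V)$, and write
$$g_V=g_V^1-g_V^2,\qquad H_V=\|g_V\|_{I_V},\qquad y_V=(u_1-u_2)(Z_V),$$
$$e_V^i=(u-u_i)(Z_V),\qquad\varepsilon_V=\operatorname{ex}_u(\beta,V).$$
One of $e_V^1,e_V^2$ is zero, and the other is $|y_V|$.

**Step 2: the induction hypothesis.** Lemma 4.1(b) and (A.1) give, for $U\preceq V$,
$$\kappa_{u_i}(U)\le3m\beta[U,V]+3\varepsilon_V+3e_V^i.\tag{A.4}$$
Hence $\operatorname{ex}_{u_i}(3m\beta,V)\le3m(\varepsilon_V+e_V^i)$.

Apply the induction hypothesis to $u_i$, with budget $3m\beta$ and scale $\Gamma'$, to obtain a budget $c_i$. Put $s=\beta+c_1+c_2$. Since $\omega(u_i)\le\omega(u)$,
$$|s|\lesssim|\beta|+(\Gamma')^{a_{k-1}}\omega(u).\tag{A.5}$$
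The second inequality in (A.1) now gives
$$J_{u_i}^{\Gamma'}(U)\lesssim s[U,V]+\varepsilon_V+e_V^i\qquad(U\preceq V).\tag{A.6}$$
Combining (A.4) and (A.6) with Lemma 4.1(a), we obtain
$$\Gamma'\|g_X^i-g_U^i\|_{I_U}\lesssim s[U,V]+\varepsilon_V+|y_V|\qquad(U\preceq X\preceq V).\tag{A.7}$$
The constants in these bounds do not depend on $C_*$.

**Step 3: isolating the new kink.** Suppose that $y_V\ge0$; the other case is symmetric. For $x\in\Gamma\mathcal B_{I_V}$, we have
$$u_i(Z_V+x)\le u_i(Z_V)+\langle g^i_V,x\rangle+J_{u_i}^\Gamma(V).$$
Taking the maximum over $i$ gives
$$u(Z_V+x)\le u(Z_V)+\langle g_V^1,x\rangle+J_{u_1}^\Gamma(V)+\big(J_{u_2}^\Gamma(V)+\Gamma H_V-|y_V|\big)_+.$$
For large $C_*$, (4.1) and (A.6) give $J_{u_i}^\Gamma(V)\le\frac12(s(V)+\varepsilon_V+e_V^i)$. Adding the inequalities for $x$ and $-x$ therefore yields
$$J_u^\Gamma(V)\le2s(V)+2\varepsilon_V+\big(2\Gamma H_V-|y_V|\big)_+.\tag{A.8}$$
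Call $V$ *critical* if $|y_V|<2\Gamma H_V$ and $\varepsilon_V<\Gamma H_V$. At a node that is not critical, the last term of (A.8) is at most $2\varepsilon_V$.

**Step 4: choosing an ancestor.** We assign each critical node to an ancestor with nearly the same subgradients. Define the budget
$$\theta(O)=\|g_O\|_{I_O},\qquad\theta(W)=\frac{s(W)+s(W^-)}{\Gamma^2}\quad(W\ne O).$$
Let $V$ be critical, and let $U\preceq X\preceq V$ with $U\ne V$. Then
$$s[U,V]\le m\Gamma^2\max_{W\in(U,V]}\theta(W),\qquad\varepsilon_V+|y_V|\le3\Gamma H_V.$$
For large $C_*$, (A.7) thus gives
$$\|g_X^i-g_U^i\|_{I_U}\le\frac18\max\Big\{\frac{H_V}m,\ \max_{W\in(U,V]}\theta(W)\Big\},\qquad i=1,2.\tag{A.9}$$
We now fix $C_*$.

For every pair $W\preceq V$, whether or not $V$ is critical, let $I_{W,V}$ be the integer interval from $\min I_W$ to $\max I_V$. With the conventions $g_{O^-}=0$ and $\max\emptyset=0$, define
$$\begin{aligned}
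\mathcal D_W&=\{g_U,\ g_U-g_{U^-}:U\preceq W\},\\
\pi_{W,V}&=\max\big\{\|g\|_{I_V}:g\in\mathcal D_W,\ \|g\|_{I_{W,V}}\le\theta(W)\big\},\\
q_{W,V}&=\|g_W\|_{I_V}\,\mathbf 1\big\{\|g_W\|_{I_V}\le3m\,\pi_{W,V}\big\},\\
A_{W,V}&=\|g_W\|_{I_{W,V}}.
\end{aligned}$$
All of these are $\mathcal F_W$-measurable. Let $\mathcal E_{W,V}\in\mathcal F_V$ be the event that
$$|y_V|\le4\Gamma q_{W,V}\qquad\text{and}\qquad\|g_V^i-g_W^i\|_{I_W}\le\tfrac18A_{W,V}\quad(i=1,2).$$

We show that every critical node $V$ has some $W\preceq V$ for which
$$H_V\le2q_{W,V}\quad\text{and}\quad\mathcal E_{W,V}\text{ holds}.\tag{A.10}$$
Call $W\preceq V$ *eligible* if $H_V\le2m\,\pi_{W,V}$. We first observe that, for $U\preceq V$,
$$\|g_U-g_{U^-}\|_{I_V}\ge\frac{H_V}{2m}\quad\Longrightarrow\quad\text{some }W\in[U,V]\text{ is eligible}.\tag{A.11}$$
If $U=O$, the root itself is eligible. Otherwise, (A.9) gives
$$0<\frac{H_V}{2m}\le\|g_U-g_{U^-}\|_{I_{U^-}}\le\frac14\max\Big\{\frac{H_V}m,\ \max_{W\in[U,V]}\theta(W)\Big\}.$$
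The maximum must be attained by some $\theta(W)$. For this $W$, the vector $g_U-g_{U^-}$ is admissible in the definition of $\pi_{W,V}$, which proves (A.11).

Since $g_V=\sum_{U\preceq V}(g_U-g_{U^-})$, (A.11) shows that an eligible node exists. Let $W$ be the eligible node closest to $V$. By (A.11), every $U\in(W,V]$ has $\|g_U-g_{U^-}\|_{I_V}<H_V/(2m)$. Therefore
$$\tfrac12H_V\le\|g_W\|_{I_V}\le\tfrac32H_V\le3m\,\pi_{W,V}.$$
It follows that $H_V\le2q_{W,V}\le2A_{W,V}$, and that $|y_V|\le4\Gamma q_{W,V}$.

If $W=V$, this proves (A.10). Otherwise, consider $W'\in(W,V]$. This node is not eligible, although $g_W\in\mathcal D_{W'}$ and $\|g_W\|_{I_V}\ge H_V/2$. Thus $g_W$ is not admissible in $\pi_{W',V}$, and
$$\theta(W')<\|g_W\|_{I_{W',V}}\le A_{W,V}.$$
Applying (A.9) with $U=W$ and $X=V$ gives the remaining conditions of $\mathcal E_{W,V}$. This proves (A.10).

By (A.8) and (A.10), the first part of (A.3) holds for the budget
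$$c(V)=2s(V)+4\Gamma\sum_{W\preceq V}q_{W,V}\,\mathbf 1_{\mathcal E_{W,V}}.$$

**Step 5: the probability of meeting the kink.** Fix $W\preceq V$ and condition on $\mathcal F_W$. Write $q=q_{W,V}$ and $A=A_{W,V}$, and suppose that $q>0$. We claim that
$$\Pr(\mathcal E_{W,V}\mid\mathcal F_W)\le16\,\Gamma q/A.\tag{A.12}$$
Put $I'=I_{W,V}\setminus I_V$ and $A'=\|g_W\|_{I'}$, so that $A^2=(A')^2+q^2$. If $A'<A/2$, then $q>A/2$ and the claim is trivial.

Otherwise, choose $x=\sum_{r\in I'}\xi_rv_r$ with $\|\xi\|=1$ and $\langle g_W,x\rangle=A'$. The vector $\tilde\xi=(\xi_r/\lambda_{V,r})_{r\in I'}$ is nonzero and has norm at most one. Decompose
$$(\eta_r)_{r\in I'}=\eta^\perp+\tau\tilde\xi,\qquad\eta^\perp\perp\tilde\xi,$$
and condition also on $\eta^\perp$. Then $\tau$ is Gaussian with variance at least one, and $Z_V=Z^\perp+\tau x$ for a fixed point $Z^\perp$.

Suppose that $\mathcal E_{W,V}$ holds at two values $\tau<\tau'$. Use the subgradient inequality for $u_1$ at $\tau$ and for $u_2$ at $\tau'$. Since $x\in\mathcal B_{I_W}$,
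$$\frac{y_V(\tau')-y_V(\tau)}{\tau'-\tau}\ge\langle g_V^1(\tau)-g_V^2(\tau'),x\rangle\ge A'-\frac A4\ge\frac A4.$$
Both values of $y_V$ lie in $[-4\Gamma q,4\Gamma q]$. The event is therefore confined to an interval of length $32\Gamma q/A$. The density of $\tau$ is less than $1/2$, which proves (A.12).

**Step 6: summation.** Fix $W$, and let $V_1,V_2,\dots$ be the nodes of one generation in its subtree, ordered from left to right. Their intervals are disjoint.

For a fixed $g\in\mathcal D_W$, the sum of $\|g\|_{I_{V_j}}^2$ over those $j$ with $\|g\|_{I_{W,V_j}}\le\theta(W)$ is at most $\theta(W)^2$. Since $\mathcal D_W$ has at most $2m$ elements,
$$\sum_jq_{W,V_j}^2\le9m^2\sum_j\pi_{W,V_j}^2\le18m^3\,\theta(W)^2.$$
We also have $A_{W,V_j}^2\ge\sum_{l\le j}q_{W,V_l}^2$. The elementary inequality $\sum_jx_j/\sqrt{x_1+\dots+x_j}\le2\sqrt{\sum_jx_j}$ for $x_j\ge0$ (Auer et al., 2002) now gives
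$$\sum_j\frac{q_{W,V_j}^2}{A_{W,V_j}}\le2\Big(\sum_jq_{W,V_j}^2\Big)^{1/2}\lesssim\theta(W).$$

Sum over the generations and over $W$, and use (A.12). Each node has at most two children, so
$$|c|\lesssim|s|+\Gamma^2|\theta|\le4|s|+\Gamma^2\|g_O\|_{I_O}.$$
Finally, sublinearity gives $u\ge\max_i\langle g_O^i,\cdot\rangle$, and hence $\omega(u)\ge\|g_O\|_{I_O}/\sqrt{2\pi}$. Together with (A.5), this proves the second part of (A.3) and completes the induction. $\square$
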